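# Apprenticeship Learning via Centers of Gravity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Markov decision processes (MDPs) an apprentice must solve in order to match the feature expectations of an expert. Existing bounds depend on the accuracy, the number of features, or the facial distance of the feature expectations polytope. We show that for every MDP the answer is, up to logarithmic factors, the *hereditary sparsity* $\sigma$ of the polytope: the number of policies needed merely to write down an $\epsilon$-accurate mixture. For rewards in the Euclidean ball, a parameter-free algorithm uses $O(\sigma\log(2+1/(\sigma\epsilon^2)))$ planning calls. Conversely, $\sigma$ calls are necessary when the planner is only guaranteed to do as well as the expert. A second algorithm handles the simplex and, with a logarithmic loss in accuracy, the cube. We deduce nearly tight rates in terms of MDP parameters: $\sqrt{C_{\rm cov}}/\epsilon$ calls under coverability $C_{\rm cov}$, and $\epsilon^{-\alpha}$ calls with an explicit $\alpha<2$ for every fixed discount factor and number of actions.

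## 1 Introduction

Demonstrating a task is often easier than writing a reward for it. In Apprenticeship Learning (AL), each state carries a vector of $k$ features, and the unknown reward is linear in them. The apprentice seeks a policy whose feature expectations are within $\epsilon$ of the expert's. The standard algorithms repeatedly propose a reward, call a planner, and finally mix the policies they received. Their cost is the number of planning calls.

With normalized features, Abbeel and Ng (2004) use $\tilde O(1/\epsilon^2)$ calls for rewards in the Euclidean ball. Syed and Schapire (2008) use $O(\log k/\epsilon^2)$ calls for rewards in the simplex. Zahavy, Cohen, Kaplan and Mansour (2019) identified the first algorithm with the Frank-Wolfe method. By adding away steps they obtained $O((D/C(\mathcal K))^2\log(1/\epsilon))$ calls, where $D$ and $C(\mathcal K)$ are the diameter and the facial distance of the feature expectations polytope $\mathcal K$. They asked for faster rates, and for a bound on this geometric constant in terms of the MDP.

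The facial distance cannot give a dimension-free answer, because $(D/C(\mathcal K))^2\ge\frac12\dim\mathcal K$ for every polytope (Deza et al. 2026). The away-step bound therefore never improves on the $O(k\log(1/\epsilon))$ rate of the center of gravity method (Levin 1965; Newman 1965).

We identify the quantity that does govern the problem. An algorithm that mixes the policies it receives must make at least as many calls as the mixture needs policies. We prove that **this is essentially the only obstacle**. Let $\sigma_q(\epsilon)$ be the hereditary sparsity and $N_q(\epsilon)$ the optimal number of calls, with errors measured in $\ell_q$ (Section 3). For every MDP,

$$
\begin{aligned}
\sigma_2(\epsilon)&\le N_2(\epsilon)\le O\Big(\sigma_2(\epsilon)\log\big(2+\tfrac{1}{\sigma_2(\epsilon)\epsilon^2}\big)\Big),\\
\sigma_\infty(\epsilon)&\le N_\infty(\epsilon)\le O\big(\sigma_\infty(\epsilon)\log^5(k/\epsilon)\big),\\
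\sigma_1(\epsilon)&\le N_1(\epsilon)\le O\Big(\sigma_1\big(\tfrac{\epsilon}{200\log 2k}\big)\log^3(k/\epsilon)\Big).
\end{aligned}\tag{1}
$$

The algorithms know nothing about the polytope. The first line contains both the $O(1/\epsilon^2)$ rate and the $O(k\log(1/\epsilon))$ rate, and Section 6 shows that it can be polynomially better than both.

Sparse mixtures are the subject of the approximate Carathéodory problem. Mirror descent and Frank-Wolfe attain its worst-case bounds over norm balls with a linear oracle (Mirrokni et al. 2017; Combettes and Pokutta 2023). Discrepancy methods adapt to the given set, but they thin out a convex combination that is already known (Dadush et al. 2018; Reis and Rothvoss 2022). Our algorithms adapt to the set while seeing only slightly more points than the sparsity bound.

The closest work is on nonsmooth convex optimization. Bullins et al. (2026) bound its oracle complexity by a *sequential* fat-shattering dimension, using a strategy tailored to a known set of subgradients. They obtain rates up to $\tilde O(1/T)$ for $\ell_p$ balls and Sobolev ellipsoids, and Martínez-Rubio and Guzmán (2026) attain the $\ell_p$ rates efficiently. Sridharan (2012) had asked whether the ordinary fat-shattering dimension suffices. Our analysis shows that it does, up to logarithmic factors, for every set of subgradients over the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls (Corollary 10).

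## 2 Preliminaries

Throughout, $0<\epsilon\le1/2$, $k\ge2$, and $B_p$ is the unit ball of $\ell_p$. The pair $(p,q)$ is $(2,2)$, $(1,\infty)$ or $(\infty,1)$.

### 2.1 Apprenticeship learning

We have a finite MDP without a reward, with $A$ actions and discount factor $\gamma\in(0,1)$. The features satisfy $\|\phi(s)\|_q\le1$. Let $d_t^\pi$ be the law of the state at time $t$ under a policy $\pi$, and put

$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^td_t^\pi,\qquad \Phi(\pi)=\sum_s d^\pi(s)\phi(s).$$

Let $\mathcal V$ be the set of feature expectations of deterministic policies, so that $\mathcal K=\operatorname{conv}\mathcal V$. A mixed policy $\psi$ draws a deterministic policy at time zero, and $\Phi(\psi)$ is the corresponding convex combination.

We are given a vector $\Phi_E\in B_q$ of expert feature expectations, possibly estimated, and a compact convex reward set $\mathcal W\subseteq B_p$. The goal is to maximize

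$$f(\psi)=\min_{w\in\mathcal W}w\cdot(\Phi(\psi)-\Phi_E).$$

We denote the maximum by $f^\star$. If $\mathcal W=B_p$, then $f(\psi)=-\|\Phi(\psi)-\Phi_E\|_q$.

**Definition 1 (Competitive planner).** Given $w\in\mathcal W$, a planner returns a deterministic policy $\pi$ and the vector $\Phi(\pi)$. Its answer may depend on earlier calls. It is *$\tau$-competitive* if it always satisfies $w\cdot(\Phi(\pi)-\Phi_E)\ge f^\star-\tau$.

An exact planner is $0$-competitive, and a $\tau$-optimal planner is $\tau$-competitive. When $f^\star=0$, a $0$-competitive planner is one that does at least as well as the expert.

### 2.2 Tools from convex geometry

**Theorem 1 (Known facts).** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$.*

*(a) (Grünbaum's inequality; Lovász and Vempala 2007.) A closed halfspace containing the mean of a log-concave density has probability at least $1/e$.*

*(b) (Šidák 1967.) $\Pr[|v_t\cdot\xi|\le c_t\text{ for all }t]\ge\prod_t\Pr[|v_t\cdot\xi|\le c_t]$.*

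*(c) (Prékopa–Leindler; see Pisier 1989.) If nonnegative measurable functions satisfy $F(\frac{y+y'}2)^2\ge F_1(y)F_2(y')$ for all $y,y'$, then $(\int F)^2\ge\int F_1\int F_2$.*

*(d) (Urysohn; see Pisier 1989.) The unit Euclidean ball has volume at most $(2\pi e/m)^{m/2}$. Every compact convex $B\subset\mathbb R^m$ satisfies $\operatorname{vol}(B)^{1/m}\le\frac6m\mathbb E\max_{z\in B}z\cdot\xi$.*

*(e) (Bansal et al. 2018.) If $\|z_i\|_2\le1$ for all $i$, there are random signs $\varsigma_i$ with $\mathbb E\exp(b\cdot\sum_i\varsigma_iz_i)\le\exp(c\|b\|_2^2)$ for all $b$. Here $c$ is an absolute constant.*

## 3 Sparsity of the feature expectations polytope

**Definition 2 (Hereditary sparsity).** $\sigma_q(\epsilon)$ is the least integer $\sigma\ge1$ with the following property. For every $U\subseteq\mathcal V$, every point of $\operatorname{conv}U$ is within $\ell_q$ distance $\epsilon$ of a convex combination of at most $\sigma$ points of $U$.

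Carathéodory's theorem gives $\sigma_q(\epsilon)\le\dim\mathcal K+1$. Random sampling gives $\sigma_2(\epsilon)\le\lceil1/\epsilon^2\rceil$.

**Definition 3 (Planning complexity).** Fix the MDP and let $\mathcal W=B_p$. Consider algorithms that output a mixture of the policies returned by the planner. $N_q(\epsilon)$ is the least number of calls with which such an algorithm guarantees $\|\Phi(\psi)-\Phi_E\|_q\le\epsilon$, for every $\Phi_E\in\mathcal K$ and every $0$-competitive planner.

**Lemma 2.** $N_q(\epsilon)\ge\sigma_q(\epsilon)$.

*Proof.* Choose $U\subseteq\mathcal V$ and $\Phi_E\in\operatorname{conv}U$ for which fewer than $\sigma_q(\epsilon)$ points do not suffice. The planner that optimizes exactly over $U$ is $0$-competitive, and it returns one point of $U$ per call. ∎

This argument also applies to randomized algorithms that know the MDP. Toward the upper bound, we first show that a sparse polytope lies near a subspace. The volume argument is in the spirit of Lovász, Spencer and Vesztergombi (1986).

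**Lemma 3.** *Let $\sigma=\sigma_2(\epsilon)$. There is a linear subspace $L$ of dimension less than $2\sigma$ such that every vector $\Phi_E-v$ with $v\in\mathcal V$ is within Euclidean distance $34\epsilon\sqrt\sigma$ of $L$.*

*Proof.* If these vectors span fewer than $2\sigma$ dimensions, take their span. Otherwise, choose $a_1,\dots,a_{2\sigma}$ among them that span a parallelepiped of maximal volume. Let $\rho_i$ be the distance from $a_i$ to the span $L_i$ of the others. By maximality, every $\Phi_E-v$ is within $\rho_i$ of $L_i$. It therefore suffices to bound $\rho=\min_i\rho_i$.

The dual basis $b_1,\dots,b_{2\sigma}$ satisfies $b_i\cdot a_j=1_{i=j}$ and $\|b_i\|_2=1/\rho_i\le1/\rho$. Draw $\lambda$ uniformly from the probability vectors on $2\sigma$ indices. By Definition 2, there is a probability vector $\mu$ that vanishes on a set $J$ of $\sigma$ indices and for which $x=\sum_i(\lambda_i-\mu_i)a_i$ has norm at most $\epsilon$. For $j\in J$ we have $\lambda_j=b_j\cdot x$. Hence $(\lambda_j)_{j\in J}$ lies in the ellipsoid

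$$E_J=\{(b_j\cdot x)_{j\in J}:\|x\|_2\le\epsilon\}.$$

By Hadamard's inequality, $\operatorname{vol}E_J\le(\epsilon/\rho)^\sigma(2\pi e/\sigma)^{\sigma/2}$. For a fixed $J$, the density of $(\lambda_j)_{j\in J}$ is at most $(2\sigma-1)!/(\sigma-1)!\le(2\sigma)^\sigma$. A union bound over at most $4^\sigma$ sets $J$ gives

$$1\le\big(8\sqrt{2\pi e}\;\epsilon\sqrt\sigma/\rho\big)^\sigma .$$

Thus $\rho\le34\epsilon\sqrt\sigma$. ∎

## 4 Optimal rate of convergence for AL

In this section $\mathcal W=B_2$. The rewards under which the expert beats all previous policies form a cone. The max-margin method of Abbeel and Ng queries the direction of largest margin in this cone. Algorithm 1 queries its Gaussian center of gravity. In classification this choice is called the Bayes point (Herbrich, Graepel and Campbell 2001), and it has a dimension-dependent mistake bound (Gilad-Bachrach, Navot and Tishby 2004).

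> **Algorithm 1: The Gaussian center method**
>
> 1. Set $\mathcal C_0=\mathbb R^k$, and let $\xi$ be a standard Gaussian vector.
> 2. For $t=1,\dots,T$, as long as $\mathcal C_{t-1}\ne\emptyset$:
>    - Let $w_t$ be the unit vector along $\mathbb E[\xi\mid\xi\in\mathcal C_{t-1}]$, or any unit vector if this mean is zero.
>    - Call the planner on $w_t$, receive $\pi_t$, and set $a_t=\Phi_E-\Phi(\pi_t)$.
>    - Set $g_t=a_t-\max\{w_t\cdot a_t,0\}\,w_t$ and $\mathcal C_t=\{z\in\mathcal C_{t-1}:g_t\cdot z>0\}$.
> 3. Return the mixture $\psi$ of the received policies that is closest to $\Phi_E$.

If the planner does as well as the expert, then $g_t=a_t$. The correction term absorbs planning and estimation errors.

**Theorem 4.** *Let $\sigma=\sigma_2(\epsilon)$. Suppose that the planner is $\tau$-competitive and that $\eta=\tau+\operatorname{dist}(\Phi_E,\mathcal K)$ is at most $\epsilon$. After*

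$$T=O\Big(\sigma\log\big(2+\tfrac1{\sigma\epsilon^2}\big)\Big)$$

*calls, Algorithm 1 returns $\psi$ with $\|\Phi(\psi)-\Phi_E\|_2\le\eta+\epsilon$.*

*Proof.* Suppose that the error exceeds $\eta+\epsilon$ after $T$ calls. We bound $\Pr[\xi\in\mathcal C_T]$ from both sides.

Since $g_t\cdot w_t\le0$, step $t$ removes a halfspace that contains the conditional mean. Theorem 1(a) gives

$$\Pr[\xi\in\mathcal C_T]\le(1-1/e)^T\le e^{-0.45T}.\tag{2}$$

By separation, some unit vector $u$ has $u\cdot a_t>\eta+\epsilon$ for all $t\le T$. Competitiveness says that $w_t\cdot a_t\le\eta$. Hence $\|g_t-a_t\|_2\le\eta$ and $u\cdot g_t>\epsilon$. In particular $u\in\mathcal C_T$, so the algorithm cannot stop early with a large error.

Write $g_t=g_t^\parallel+g_t^\perp$, with $g_t^\parallel\in L$ and $g_t^\perp\perp L$, where $L$ is given by Lemma 3. Put $h=35\epsilon\sqrt\sigma$. Then $\|g_t^\perp\|_2\le h$ and $\|g_t^\parallel\|_2\le\|g_t\|_2\le\|a_t\|_2\le2$. Define

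$$E=\{z:\ |g_t^\parallel\cdot z|\le2h\text{ and }|g_t^\perp\cdot z|\le2h\text{ for all }t\le T\}.$$

For $x=(4h/\epsilon)u$ we have $E+x\subseteq\mathcal C_T$. Because $E$ is symmetric,

$$\Pr[\xi\in E+x]=e^{-\|x\|_2^2/2}\,\mathbb E[1_E(\xi)\cosh(x\cdot\xi)]\ge e^{-8h^2/\epsilon^2}\Pr[\xi\in E].\tag{3}$$

The two families of constraints in $E$ involve independent components of $\xi$. A Gaussian lies within two standard deviations of its mean with probability at least $e^{-0.05}$. By Theorem 1(b), the second family holds with probability at least $e^{-0.05T}$.

For the same reason, $E'=\{z\in L:|g_t^\parallel\cdot z|\le4\text{ for all }t\}$ has Gaussian measure at least $e^{-0.05T}$ in $L$. Let $\theta=\min\{1,h/2\}$. Every point of $\theta E'$ satisfies the first family. By a change of variables, the measure of $\theta E'$ is at least $\theta^{\dim L}$ times that of $E'$. Therefore $\Pr[\xi\in E]\ge\theta^{2\sigma}e^{-0.1T}$.

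Combining this with (2) and (3) yields

$$0.35\,T\le8\cdot35^2\,\sigma+2\sigma\log(1/\theta),$$

which is the stated bound. ∎

**Remark (the logarithm is necessary).** Take $\Phi_E=0$ in $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$. Let $\mathcal V$ consist of the vectors $\pm\frac12(e_i-be_0)$, where $i\ge1$ and $b\in[0,1/\sqrt n]$ is a multiple of $2^{-r}/\sqrt n$. An MDP with one decision and $\gamma=3/4$ realizes this set, and $\sigma_2\le n+2$.

The planner keeps an interval for each $i$, initially $[0,1/\sqrt n]$, and cycles through the indices. It takes $b$ to be the midpoint and returns the sign for which $w\cdot v\ge0$. It then keeps the half of the interval on which $(e_0+xe_i)\cdot v\le0$. After $nr$ calls, let $x_i$ be the centers of the intervals and $u=e_0+\sum_ix_ie_i$. Then $\|u\|_2\le\sqrt2$, and $u\cdot v\le-2^{-r-2}/\sqrt n$ for every returned $v$. Thus $N_2(2^{-r-3}/\sqrt n)>nr$, which matches Theorem 4 up to a constant.

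**Remark (computation).** The conditional mean lies in the span of $g_1,\dots,g_{t-1}$. It is a log-concave integral in fewer than $t$ dimensions, and it can be estimated by sampling (Lovász and Vempala 2007) without access to the MDP.

## 5 AL with general reward sets

We now allow any compact convex $\mathcal W\subseteq B_p$ and any $\Phi_E$, however far from $\mathcal K$. This includes the simplex of Syed and Schapire. With indicator features and $p=\infty$, it includes the class of all bounded rewards. Set

$$\epsilon'=\begin{cases}\epsilon&p\in\{1,2\},\\ \epsilon/(200\log2k)&p=\infty,\end{cases}\qquad\quad\Lambda=\begin{cases}\log2k&p=1,\\2&p\in\{2,\infty\}.\end{cases}$$

**Theorem 5.** *Let $\sigma=\sigma_q(\epsilon')$. With a $\tau$-competitive planner, Algorithm 2 below returns $\psi$ with $f(\psi)\ge f^\star-\tau-\epsilon$ after $O(\sigma\Lambda^2\log^3(\sigma/\epsilon'))$ calls.*

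Lemma 2, Theorems 4 and 5, and the bound $\sigma\le k+1$ together give (1).

The algorithm averages over a few learned directions and minimizes a regularizer over all the others. Each call either reduces a volume or supplies a new direction. We will show that many new directions would contradict sparsity. Karmarkar, O'Carroll and Sidford (2026) use a related alternative between progress and learning for matrix games, together with a dyadic control of movement.

### 5.1 A stable center

When $p=1$, we may assume that $\mathcal W$ lies in the probability simplex. Indeed, replace $\phi$ by $(\phi,-\phi)$, do the same for $\Phi_E$, and replace $\mathcal W$ by the probability vectors $(a,b)$ with $a-b\in\mathcal W$. This doubles $k$ and changes neither $f$ nor $\sigma_\infty$.

We use the following regularizers $R$ and squared distances $\chi$. The positive weights $\nu_i$ are maintained by the algorithm, and $0/0=0$.

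| $p$ | $R(w)$ | $\chi(w,w')$ |
|---|---|---|
| $2$ | $\sum_iw(i)^2$ | $\sum_i(w(i)-w'(i))^2$ |
| $1$ | $\sum_iw(i)\log(kw(i))$ | $\sum_i\frac{(w(i)-w'(i))^2}{w(i)+w'(i)}$ |
| $\infty$ | $\sum_i\nu_iw(i)^2$ | $\sum_i\nu_i(w(i)-w'(i))^2$ |

In each case $\chi$ is continuous and jointly convex, and

$$R(w)+R(w')-2R\big(\tfrac{w+w'}2\big)\ge\tfrac12\chi(w,w').\tag{4}$$

For $p\ne1$ this is an identity. For $p=1$ it follows from $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ on $[-1,1]$.

**Definition 4 (Center).** Fix $\beta>0$ and a compact convex set $Q\subset\mathcal W\times\mathbb R^m$. Let $w_y$ be the unique minimizer of $R$ on the fiber $\{w:(w,y)\in Q\}$. Put $F_Q(y)=e^{-\beta R(w_y)}$, or $0$ if the fiber is empty, and let $Z(Q)=\int F_Q$. If $Z(Q)>0$, the *center* $(w(Q),y(Q))$ is the mean of $(w_y,y)$ when $y$ has density $F_Q/Z(Q)$.

The function $F_Q$ is log-concave, and the center belongs to $Q$. The next proof follows Maurey's (1991) use of the Prékopa–Leindler inequality.

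**Lemma 6.** *If $Q'\subseteq Q$ are compact and convex and $Z(Q')>0$, then*

$$\chi(w(Q),w(Q'))\le\frac2\beta\log\frac{Z(Q)}{Z(Q')}.$$

*Proof.* Let $a\cdot w+b\cdot w'+c$ be any affine minorant of $\frac\beta2\chi$ on $\mathcal W\times\mathcal W$. Define $F_a(y)=\max\{e^{a\cdot w-\beta R(w)}:(w,y)\in Q\}$, with value $0$ on empty fibers, and define $F_b$ likewise. By (4) and the convexity of $Q$,

$$F_Q\big(\tfrac{y+y'}2\big)^2\ge e^cF_a(y)F_b(y').$$

Theorem 1(c) gives $Z(Q)^2\ge e^c\int F_a\int F_b$.

Bound $F_a$ from below using the fiber minimizers of $Q$, and $F_b$ using those of $Q'$. Jensen's inequality then gives $\int F_a\ge Z(Q)e^{a\cdot w(Q)}$ and $\int F_b\ge Z(Q')e^{b\cdot w(Q')}$. Hence

$$a\cdot w(Q)+b\cdot w(Q')+c\le\log(Z(Q)/Z(Q')).$$

Take the supremum over all affine minorants. ∎

**Lemma 7.** *If moreover $Z(Q')>\frac34Z(Q)$, there is $w'$ with $(w',y(Q))\in Q'$ and $\chi(w(Q),w')\le5/\beta$.*

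*Proof.* Let $Y$ be the set of $y$ for which some $(w',y)\in Q'$ has $\chi(w(Q),w')\le5/\beta$. This set is compact and convex. If $y(Q)\notin Y$, some closed halfspace $H$ contains $y(Q)$ and misses $Y$.

Let $Q''=\{(w,y)\in Q':y\in H\}$. Since $F_{Q'}\le F_Q$, Theorem 1(a) gives

$$Z(Q'')\ge\int_HF_Q-\big(Z(Q)-Z(Q')\big)\ge\big(\tfrac1e-\tfrac14\big)Z(Q)\ge\tfrac19Z(Q).$$

By Lemma 6, $\chi(w(Q),w(Q''))\le(2\log9)/\beta<5/\beta$. Thus $y(Q'')\in Y\cap H$, a contradiction. ∎

### 5.2 The algorithm

Let $c_0$ be a sufficiently large absolute constant.

> **Algorithm 2: The lifted center method**
>
> For $m=2,4,8,\dots$, run the following phase.
>
> 1. Set $\delta=\epsilon/(100m)$, $\beta=c_0m\Lambda\log^2(m/\epsilon)$, $Q=\mathcal W\times[-3,3]^m$, $j=0$, and $\nu_i=1/k$ for all $i$.
> 2. While $j<m$:
>    - Call the planner on $w=w(Q)$, receive $\pi$, and set $g=\Phi(\pi)-\Phi_E$.
>    - Let $Q'=\{(v,y)\in Q:g\cdot v\le g\cdot w-\epsilon\}$.
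>    - If $Q'$ is empty, return the mixture of the received policies that maximizes $f$.
>    - **Cut step:** if $Z(Q')\le\frac34Z(Q)$, set $Q=Q'$.
>    - **Lifting step:** otherwise, increase $j$ by one and take $w_j'$ from Lemma 7. Record $g_j=g$, $w_j=w$ and $u_j=w_j-w_j'$. Set $Q=\{(v,y)\in Q':|y(j)-g\cdot v|\le\delta\}$. If $p=\infty$, multiply each $\nu_i$ by $1+u_j(i)^2/4$.

We record three properties of a phase.

First, $0\le R\le\Lambda$ on $\mathcal W$. For $p=\infty$ this holds because each lifting step adds at most $5/(4\beta)$ to $\sum_i\nu_i$, so that $\sum_i\nu_i\le2$.

Second, suppose that $v\in\mathcal W$ satisfies all the cuts $g\cdot v\le g\cdot w-\epsilon$ made so far. Since $|g\cdot v|\le2$, the set $\{y:(v,y)\in Q\}$ is a box with sides at least $2\delta$. Therefore, until the algorithm returns,

$$e^{-\beta\Lambda}(2\delta)^m\le Z(Q)\le6^m.$$

The quantity $\log Z(Q)$ never increases, so its total decrease during the phase is at most

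$$\beta\Lambda+m\log(3/\delta)\le2\beta\Lambda.\tag{5}$$

Third, $w_j$ and $w_j'$ lie in the same fiber of $Q$, and $w_j'$ satisfies the new cut. Hence

$$g_j\cdot u_j\ge\epsilon,\qquad|g_i\cdot u_j|\le2\delta\ \text{ for }i<j,\qquad\chi(w_j,w_j')\le5/\beta.\tag{6}$$

We call a phase *complete* if it performs $m$ lifting steps.

**Lemma 8.** *In a complete phase, let $\xi_1,\dots,\xi_m$ be independent, and either standard Gaussian or uniform on $[-1,1]$. Then*

$$\mathbb E\Big\|\sum_j\xi_ju_j\Big\|_p\le\frac{\epsilon}{50\epsilon'}.$$

*Proof.* For $p=2$, (6) bounds the expectation by $\sqrt{5m/\beta}\le1/50$.

For $p=\infty$, every $i$ satisfies $\prod_j(1+u_j(i)^2/4)=k\nu_i\le2k$. Since $|u_j(i)|\le2$ and $\log(1+x)\ge x/2$ on $[0,1]$, we get $\sum_ju_j(i)^2\le8\log2k$. The maximal inequality for subgaussian variables bounds the expectation by $\sqrt{8\log2k}\sqrt{2\log2k}=4\log2k$, as required.

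For $p=1$, let $\omega_i=\max_j(w_j(i)+w_j'(i))$. By the Cauchy–Schwarz inequality and (6),

$$\mathbb E\Big\|\sum_j\xi_ju_j\Big\|_1\le\sum_i\Big(\omega_i\sum_j\frac{u_j(i)^2}{w_j(i)+w_j'(i)}\Big)^{1/2}\le\Big(\frac{5m}\beta\sum_i\omega_i\Big)^{1/2}.\tag{7}$$

We bound $\sum_i\omega_i$ by the Rademacher–Menshov argument. Let $r=\log_2m$, and let $x_j=\sqrt{w_{j+1}}$ coordinatewise for $0\le j<m$. We have $\|\sqrt w-\sqrt{w'}\|_2^2\le\chi(w,w')$, and the $w_j$ come from the centers of nested sets. So for each $0\le\ell<r$, the bounds of Lemma 6 telescope, and (5) gives

$$\sum_{b\ge1:\ b2^\ell<m}\|x_{b2^\ell}-x_{(b-1)2^\ell}\|_2^2\le4\Lambda.$$

Every $x_j$ equals $x_0$ plus at most one such increment for each $\ell$. Applying Cauchy–Schwarz in each coordinate and summing, we obtain

$$\sum_i\max_jw_j(i)\le(r+1)(1+4r\Lambda).$$

Finally, $w'\le2w+2(\sqrt w-\sqrt{w'})^2$ in each coordinate. Thus

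$$\sum_i\omega_i\le3(r+1)(1+4r\Lambda)+10m/\beta=O(\Lambda\log^2m).$$

For large $c_0$, the right side of (7) is at most $1/50$. ∎

**Lemma 9.** *A complete phase has $m=O(\sigma\log(\sigma/\epsilon'))$, where $\sigma=\sigma_q(\epsilon')$.*

*Proof.* We estimate in two ways the volume of

$$B=\Big\{z\in\mathbb R^m:\|z\|_1\le2,\ \Big\|\sum_iz_ig_i\Big\|_q\le2\epsilon'\Big\}.$$

Let $\Sigma=\{\lambda\ge0:\|\lambda\|_1\le1\}$, which has volume $1/m!\ge m^{-m}$. Given a nonzero $\lambda\in\Sigma$, apply Definition 2 to the weights $\lambda/\|\lambda\|_1$ and rescale. This gives $\mu\in\Sigma$ with at most $\sigma$ nonzero entries and $\|\sum_i(\lambda_i-\mu_i)g_i\|_q\le\epsilon'$.

Round the entries of $\mu$ down to multiples of $\epsilon'/(2\sigma)$, and call the result $\tilde\mu$. Since $\|g_i\|_q\le2$, we have $\lambda-\tilde\mu\in B$. There are at most $(3m\sigma/\epsilon')^\sigma$ possible vectors $\tilde\mu$, so that many translates of $B$ cover $\Sigma$. Hence

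$$\operatorname{vol}B\ge m^{-m}(3m\sigma/\epsilon')^{-\sigma}.\tag{8}$$

Next, let $X$ be the triangular matrix with $X_{ij}=g_i\cdot u_j$ for $i\ge j$ and $X_{ij}=0$ otherwise. By (6), $\det X\ge\epsilon^m$. For $z\in B$, (6) and Hölder's inequality give

$$z^\top X\xi\le2\epsilon'\Big\|\sum_j\xi_ju_j\Big\|_p+4\delta\|\xi\|_1.$$

For Gaussian $\xi$, Lemma 8 bounds the mean of the right side by $\epsilon/25+\epsilon/25$. Theorem 1(d), applied to $X^\top B$, now gives $\epsilon^m\operatorname{vol}B\le(0.48\epsilon/m)^m$.

Comparing with (8), we get $2^m\le(3m\sigma/\epsilon')^\sigma$, and the lemma follows. ∎

*Proof of Theorem 5.* By (5), a phase makes at most $m+1+2\beta\Lambda/\log(4/3)=O(m\Lambda^2\log^2(m/\epsilon))$ calls. By Lemma 9, the algorithm returns in a phase with $m=O(\sigma\log(\sigma/\epsilon'))$. Summing over the phases gives the bound on the number of calls.

When $Q'$ is empty, every $v\in\mathcal W$ violates some cut of the current phase. For that cut, $g\cdot v>g\cdot w-\epsilon\ge f^\star-\tau-\epsilon$. By the minimax theorem, some mixture of the received policies has $f(\psi)\ge f^\star-\tau-\epsilon$. ∎

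### 5.3 A consequence for convex optimization

For $\mathcal H\subseteq B_q$, let $\operatorname{fat}(a)$ be the fat-shattering dimension at scale $a$ of the functions $g\mapsto g\cdot v$ on $\mathcal H$, where $v\in B_p$. This dimension gives a lower bound on the oracle complexity of convex minimization (Srebro and Sridharan 2012).

We use a theorem of Mendelson and Vershynin (2003). For an absolute constant $c$, any class of functions bounded by one has $L_2$ covering number at most $(2/a)^{c\operatorname{fat}(a/c)}$ at radius $a<1$, under any probability measure.

**Corollary 10.** *Let $d=1+\operatorname{fat}(\epsilon'/c)$. A convex function on $B_p$ with subgradients in $\mathcal H$ can be minimized to accuracy $\epsilon$ with $O(d\Lambda^2\log^3(d/\epsilon'))$ first-order queries, without knowledge of $\mathcal H$.*

*Proof.* Run Algorithm 2 with $g$ a subgradient at $w$. At termination the minimizer violates some cut. By convexity, the corresponding query is $\epsilon$-optimal, and so is the best query.

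It remains to bound $m$ in a complete phase. Let $P=\{(g_i\cdot v)_{i\le m}:v\in B_p\}$. By Lemma 8 and Markov's inequality, at least half of all $\xi\in[-1,1]^m$ satisfy $(25\epsilon'/\epsilon)\sum_j\xi_ju_j\in B_p$. By (6), the corresponding points $(25\epsilon'/\epsilon)X\xi$ are within $\ell_\infty$ distance $\epsilon'/2$ of $P$. They fill a volume of at least $\frac12(50\epsilon')^m$.

Covering $P$ by Euclidean balls of radius $\epsilon'\sqrt m$ therefore takes at least $\frac12\big(50/(1.5\sqrt{2\pi e})\big)^m\ge4^m$ balls. The covering bound gives $m=O(d\log(1/\epsilon'))$. ∎

## 6 Rates in terms of the MDP

By (1), bounding the number of planning calls reduces to showing that sparse mixtures exist. We do so by the standard halving argument of discrepancy theory (see Reis and Rothvoss 2022).

**Lemma 11.** *Let $\mu$ be a distribution on the states. Suppose that every $d^\pi$ can be written as $d'+d''$, with $\sum_sd'(s)^2/\mu(s)\le\rho^2$ and $\|d''\|_1\le\zeta$. Then*

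$$\sigma_2(\epsilon)=O(1+\rho/\epsilon+\zeta^2/\epsilon^2).$$

*For $q=\infty$, the same bound holds for $\sigma_\infty(\epsilon)$ with $\epsilon/\sqrt{\log2k}$ in place of $\epsilon$ on the right.*

*Proof.* Take $2n$ policies, with repetitions allowed, and pair them. Let $\Delta_i'$ and $\Delta_i''$ be the differences of $d'$ and of $d''$ within pair $i$. The vectors $z_i=(\Delta_i'/(2\rho\sqrt\mu),\,e_i)$ have norm at most $\sqrt2$. Apply Theorem 1(e) to $z_i/\sqrt2$, and keep one policy from each pair according to its sign.

The average feature expectations then move by $Y/(2n)$, where

$$Y(l)=b_l\cdot\sum_i\varsigma_iz_i,\qquad b_l=\big(2\rho\sqrt\mu\,\phi_l,\ (\Delta_i''\cdot\phi_l)_{i\le n}\big),$$

and $\phi_l$ is feature $l$ viewed as a vector over the states. For $q=2$ we have $\sum_l\|b_l\|_2^2\le4\rho^2+4\zeta^2n$, so $\mathbb E\|Y\|_2=O(\rho+\zeta\sqrt n)$. For $q=\infty$ each $\|b_l\|_2^2$ satisfies this bound, and the maximum over $l$ costs a factor $\sqrt{\log2k}$.

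Now start from an average of $2^bn$ points of a set $U\subseteq\mathcal V$, and halve it $b$ times. The errors sum to $O(\rho/n+\zeta/\sqrt n)$, times $\sqrt{\log2k}$ if $q=\infty$. This bound does not depend on $b$, and such averages are dense in $\operatorname{conv}U$. ∎

Following Xie et al. (2022), define the state *coverability* as $C_{\rm cov}=\sum_s\max_\pi d^\pi(s)$. It can be a constant even when the number of states is arbitrarily large.

**Theorem 12.** *Let $q\in\{2,\infty\}$. Let $\tilde O$ hide powers of $\log(1/\epsilon)$ and, if $q=\infty$, powers of $\log k$.*

*(a) Every MDP has $N_q(\epsilon)=\tilde O(\sqrt{C_{\rm cov}}/\epsilon)$. For every integer $c\ge1$ and every $\epsilon<\gamma/\sqrt{2c}$, some MDP with $C_{\rm cov}\le2c$ requires $\Omega(\gamma\sqrt c/\epsilon)$ calls, even to an exact planner.*

*(b) For fixed $A\ge2$ and $\gamma$, every MDP has $N_q(\epsilon)=\tilde O(\epsilon^{-\alpha})$, where*

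$$\alpha=\max\{1,\alpha_0\}<2,\qquad\alpha_0=\frac{2\log A}{\log A+2\log(1/\gamma)}.$$

*For every sufficiently small $\epsilon$, some such MDP has $N_q(\epsilon)=\Omega(\epsilon^{-\alpha})$. If $\gamma^2A\ge1$, this lower bound holds even for an exact planner.*

*Proof.* For the upper bounds, by (1) it suffices to bound $\sigma_q$. For (a), apply Lemma 11 with $\mu=\max_\pi d^\pi/C_{\rm cov}$, $\rho=\sqrt{C_{\rm cov}}$ and $\zeta=0$.

For (b), let $h$ be the least integer with $(\gamma/\sqrt A)^h\le\epsilon$. Then $h=O(\log(1/\epsilon))$ and $A^h\le A\epsilon^{-\alpha_0}$. Let $\pi_0$ be the uniformly random policy and $\mu=\frac1h\sum_{t<h}d_t^{\pi_0}$. For $t<h$ we have $d_t^\pi\le A^td_t^{\pi_0}\le hA^t\mu$.

Take $d'=(1-\gamma)\sum_{t<h}\gamma^td_t^\pi$. By the triangle inequality, Lemma 11 applies with

$$\rho=\sum_{t<h}\gamma^t\sqrt{hA^t}\le h^{3/2}\max\{1,\epsilon A^h\},\qquad\zeta=\gamma^h\le\epsilon A^{h/2}.$$

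Hence $\sigma_q(\epsilon)=\tilde O(1/\epsilon+A^h)=\tilde O(\epsilon^{-\alpha})$.

For the lower bounds, first let $q=2$. Suppose that $U\subseteq\mathcal V$ consists of $n$ orthogonal vectors of length $r$. Any mixture of at most $n/2$ of them is at distance at least $r/\sqrt{2n}$ from their mean. So more than $n/2$ calls are needed when $\epsilon<r/\sqrt{2n}$. If $U=\mathcal V$, this holds for an exact planner. In the following MDPs, all nonabsorbing states have zero features.

- Let $H$ be a Hadamard matrix whose order $n'$ is a power of two. The initial state has actions $(a,b)\in[c]\times[n']$. Action $(a,b)$ draws $i\in[n']$ uniformly and moves to the absorbing state $(a,i,H_{bi})$, whose feature is $H_{bi}e_{a,i}$. Then $C_{\rm cov}\le2c$, $U=\mathcal V$, $n=cn'$ and $r=\gamma/\sqrt{n'}$. The largest admissible $n'$ proves (a).
- Take an $A$-ary tree of depth $h$ whose leaves are absorbing and carry distinct basis vectors. Then $U=\mathcal V$, $n=A^h$ and $r=\gamma^h$. The largest admissible $h$ gives $\Omega(\epsilon^{-\alpha_0})$. Note that $\alpha_0\ge1$ exactly when $\gamma^2A\ge1$.
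- Start uniformly in one of $n$ states. In state $i$, the actions lead to absorbing states with features $e_i$ or $-e_i$. Let $U$ consist of the policies given by the rows of a Hadamard matrix. Then $r=\gamma/\sqrt n$, which gives $\Omega(\gamma/\epsilon)$.

For $q=\infty$, replace the basis vectors by distinct rows of a Hadamard matrix of order $k$, where $k$ is at most twice their number. The same bounds follow from $\|x\|_\infty\ge\|x\|_2/\sqrt k$. ∎

## 7 Discussion

Finding a good mixture with a planner costs little more than representing one. This holds separately for every MDP, and a single algorithm for each reward set attains it. For the ball and the simplex, the classical exponent $2$ is not optimal for any fixed discount factor and number of actions. The optimal exponent drops to $1$ at $\gamma^2A=1$.

The upper bounds use only the set $\mathcal V$, so they apply to other games with a best-response oracle. In boosting, for example, the hypotheses are the policies, the examples are the features, and the weak learner is a competitive planner. A class with growth function $O(n^d)$, for fixed $d\ge2$, has $\sigma_\infty(\epsilon)=\tilde O(\epsilon^{-2d/(d+1)})$ (Matoušek, Welzl and Wernisch 1993). With edge $\theta$, Theorem 5 then finds a weighted majority consistent with the sample in $\tilde O(\theta^{-2d/(d+1)})$ calls. This is the exponent in the lower bound of Alon et al. (2021) for majorities of halfspaces.

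Our results have three limitations. They count planning calls and treat the centers as computed exactly, and we have not optimized constants or running time. The lower bounds concern algorithms that output mixtures of the planner's policies. Finally, Lemma 2 uses a planner that optimizes over a subclass of policies, so on a particular MDP an exact planner may allow fewer calls. Characterizing that case remains open.
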